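\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\nin}{\nu_{\mathrm{in}}}
\newcommand{\nout}{\nu_{\mathrm{out}}}

\begin{document}

\title{\bf The Inadmissibility of Permuted Blocks and the Randomness Cost of Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permuted block randomization orders units by arrival time or by a baseline score and forces balance within consecutive blocks. We ask whether it is admissible as a rerandomization method, or whether another design, with no smaller acceptance probability, is more precise whatever the outcomes are. We work in finite samples of independent and identically distributed units and assume only second moments. With three or more equal blocks, permuted blocks are admissible if and only if they are matched pairs. The maximal procedure and replicated blocks with several arms are also inadmissible once the sample is large enough. We then measure the waste. Matching the precision of $J$ blocks of size $b$ requires a log inverse acceptance probability of $\frac{J-1}{4}\log(1+b/J)+O(J)$, whereas the blocks use $\frac{J-1}{2}\log b+O(J)$. For large $b$, spending the difference gives an explicit design that is never less precise and performs like blocks of size $O(b/\log b)$. This order is optimal, and the design attains the semiparametric efficiency bound even when $J$ is fixed.
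\end{abstract}

\noindent{\it Keywords: Randomized experiments; rerandomization; order statistics; statistical decision theory}

\section{Introduction}

Blocking has been part of randomized experimentation since \citet{fisher1926}. In a very common form, units are put in order and each consecutive group of $b$ units is split equally between the arms. Clinical trials order patients by arrival and call the result permuted block randomization \citep{matts1988}. Field experiments order units by a baseline score and speak of quantile strata or, when $b=2$, of matched pairs \citep{bai2022}. Smaller blocks give better balance and leave fewer assignments to choose from.

\citeauthor{zhong2024} (ZR, 2024) made such trade-offs a subject of decision theory. Within the rerandomization framework of \citet{morgan2012}, they fix a lower bound on the acceptance probability and call a balance criterion inadmissible if another criterion is at least as good on every imbalance measure and better on one. They show that ``intersection'' criteria, which impose several thresholds separately, are typically dominated by ``unified'' criteria, which threshold a weighted sum. Their applications concern linear functions of finitely many covariates, in a normal limit with fixed acceptance probability, and they take the strata as given. But blocking is itself an intersection criterion, with every threshold equal to zero. Its acceptance probability vanishes, and its purpose is to protect against trends of unknown shape. We ask whether it survives the test that ZR propose.

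Earlier comparisons leave this question open. \citet{bai2022} shows that sorted pairs are the most precise stratification when the regression function is monotone. \citet{savje2015} and \citet{pashley2022} show that blocks formed from a random sample can raise or lower the variance, depending on the outcome model and the blocking rule. \citet{kallus2018} and \citet{cytrynbaum2026} obtain minimax designs and rates over function classes. None of these holds the acceptance probability fixed. In clinical trials, \citet{berger2003} argue that forced returns to exact balance are needlessly restrictive and propose the maximal procedure. Permuted blocks and their alternatives have been compared numerically for imbalance, predictability and selected time trends \citep{zhao2012,tamm2014,pas2019}. Such comparisons do not give dominance for every trend. By another standard, blocks of two and of four are even optimal: they minimize the accidental bias of \citet{efron1971} for their level of average squared interim imbalance \citep{interim2026}.

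We show that blocking fails the test, in finite samples, and that matched pairs are the exception. With at least three blocks of any size $b\ge4$, another design has the same acceptance probability and strictly smaller variance for every non-constant trend. The maximal procedure fails as well. We also find, to leading order, how much randomness must be given up to obtain the precision of large blocks, and we construct a design that gives up no more. The main tool is an exact representation of the variance of a block design by the spacings of $n-1$ uniform points. It reduces comparisons over all outcome models to inequalities between polynomials.

Section \ref{sec:review} sets up the decision problem. Section \ref{sec:variance} derives the variance formulas. Section \ref{sec:adm} separates admissible from inadmissible criteria. Section \ref{sec:soft} determines the randomness cost of blocking. Section \ref{sec:example} treats blocks of four in detail, and Section \ref{sec:disc} concludes. The longer proofs are in the Supplementary Material.

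\section{A Review of Blocking as Rerandomization}
\label{sec:review}

Let $n$ be even, and let $(X_i,Y_i(0),Y_i(1))$, $1\le i\le n$, be independent draws from a population in which the potential outcomes have finite variances. The real covariate $X$ has a continuous distribution function $F$. It may be a fixed score computed from many covariates, or an arrival time under Poisson recruitment conditioned on the total. Put $U_i=F(X_i)$ and relabel the units so that $U_1<\cdots<U_n$. An assignment is an element of
\[
\W=\Big\{w\in\{-1,1\}^n:\ \sum_i w_i=0\Big\},
\]
and $S_k=w_1+\cdots+w_k$ is its imbalance after $k$ units.

A stochastic balance criterion $\varphi(x,w)\in[0,1]$ is the probability of accepting a uniform draw $w$ from $\W$ when the covariates are $x$. We require $\varphi(x,-w)=\varphi(x,w)$. The accepted assignment has a law $\nu(\cdot\mid x)$, which we call the design. A design can be produced with acceptance probability at least $p$ for every $x$ exactly when $\nu\le1/(p|\W|)$. We therefore define its acceptance probability as
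\[
p(\nu)=\frac{1}{|\W|\,\sup_{x,w}\nu(w\mid x)} .
\]
If $\nu$ is uniform on a set $A$, then $p(\nu)=|A|/|\W|$, and $|A|$ is the size of the reference set in Fisher's randomization test. A \emph{rank design} is one that does not depend on $x$ once the units are sorted. It is an allocation list, which can be drawn before recruitment starts.

\begin{example}[Permuted blocks]
A \emph{block design} divides the sorted units into consecutive blocks of even sizes and accepts $w$ if $S_k=0$ at the end of every block. We write $\nu_b$ for the design with $J=n/b$ blocks of size $b$. Its criterion is the intersection $\prod_{j=1}^{J}I(S_{jb}^2\le0)$. The design $\nu_2$ is the matched-pair design.
\end{example}

\begin{example}[Maximal procedure]
For an integer $h\ge1$, the design of \citet{berger2003} has criterion $\prod_{k=1}^nI(|S_k|\le h)$. It is a balance check on all indicators $I(X\le x)$ at once. For $h=1$ it equals $\nu_2$.
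\end{example}

Let $\widehat\tau$ be the difference in means. With $\tau_i=Y_i(1)-Y_i(0)$ and $\mu_i=\{Y_i(1)+Y_i(0)\}/2$, we have $\widehat\tau=n^{-1}\sum_i\tau_i+2n^{-1}\sum_iw_i\mu_i$. Every $w_i$ has mean zero given the sample, so $\widehat\tau$ is unbiased and
\begin{equation}
\label{eq:var}
n\var(\widehat\tau)=V^*+\frac4nR(\nu,f),\qquad
R(\nu,f)=\E\Big(\sum_{i=1}^nw_if(U_i)\Big)^2 .
\end{equation}
Here $f(u)=\E[\mu\mid U=u]$ is the \emph{trend}, and $V^*=\var(\tau)+4\E\var(\mu\mid U)$ is the efficiency bound of \citet{hahn1998}. This decomposition is standard \citep[e.g.][]{kallus2018,cytrynbaum2026}. The design affects only the \emph{risk} $R$, and every $f\in L^2(0,1)$ is the trend of some population.

Following ZR, we say that $\nu'$ \emph{dominates} $\nu$ if $p(\nu')\ge p(\nu)$ and $\var(\widehat\tau)$ is no larger under $\nu'$ for every population and smaller for some. A design that is not dominated is \emph{admissible}. We call $\nu$ \emph{strictly dominated} if some rank design $\nu'$ with $p(\nu')\ge p(\nu)$ has $R(\nu',f)<R(\nu,f)$ for every $f$ that is not almost everywhere constant. Constant trends have zero risk under all designs.

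The variance in \eqref{eq:var} averages over the sample. Some averaging is necessary: given the sample, the covariance matrix of $w$ has trace $n$ under every design, so no design improves on another for all outcome vectors.

\section{The Variance of Rank Designs}
\label{sec:variance}

\subsection{A Representation by Spacings}

For $0\le s<u<t\le1$, let $M(s,t)$ be the mean of $f$ on $(s,t)$, and define the within and between sums of squares
\begin{align*}
V(s,t)&=\int_s^t\{f(v)-M(s,t)\}^2dv,\\
B(s,u,t)&=V(s,t)-V(s,u)-V(u,t)=\frac{(u-s)(t-u)}{t-s}\{M(s,u)-M(u,t)\}^2 .
\end{align*}
Let $T_1<\cdots<T_{n-1}$ be the order statistics of $n-1$ uniform variables, with $T_0=0$ and $T_n=1$. For $j-i\ge2$, let $s^2_{ij}$ be the sample variance of $f(U_{i+1}),\ldots,f(U_j)$. A block formed by these units contributes $(j-i)\E s^2_{ij}$ to the risk.

\begin{lemma}
\label{lem:spacing}
For $j-i\ge2$, $(j-i)\E s_{ij}^2=n\,\E V(T_i,T_j)$.
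\end{lemma}

\begin{proof}
Put $m=j-i$, $U_0=0$ and $U_{n+1}=1$. Given $(U_i,U_{j+1})=(s,t)$, the $m$ points in between form a uniform sample from $(s,t)$. The conditional mean of $ms_{ij}^2$ is therefore $mV(s,t)/(t-s)$. If $0<i$ and $j<n$, the density of $(U_i,U_{j+1})$ multiplied by $m/(t-s)$ is
\[
n\cdot\frac{(n-1)!}{(i-1)!\,(m-1)!\,(n-j-1)!}\,s^{i-1}(t-s)^{m-1}(1-t)^{n-j-1},
\]
which is $n$ times the density of $(T_i,T_j)$. If $i=0$ or $j=n$, the same computation applies with the corresponding variable and factors omitted.
\end{proof}

In particular, cutting the block $i+1,\ldots,j$ after unit $k$ lowers the risk by
\begin{equation}
\label{eq:gain}
G(i,k,j)=n\,\E B(T_i,T_k,T_j)\ge0 .
\end{equation}
We use this notation whenever $k-i\ge2$ and $j-k\ge2$, whatever the parities. If $G(i,k,j)=0$, then the primitive of $f$ is linear, so $G>0$ for every non-constant trend. Thus refining a block design always lowers the variance, with no monotonicity or smoothness assumption. The harmful cases discussed by \citet{pashley2022} cannot arise for consecutive blocks.

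We will use two further facts. First, the risk of a rank design is linear in $\nu$, and it is additive over groups of units whose assignments are independent and symmetric. Second, consider a window of $m$ consecutive units. Given the two order statistics that enclose it, the window is a uniform sample from an interval. Hence an inequality between risks, or between gains $G$, that holds for all $f$ at sample size $m$ also holds for any such window in a larger sample. Strictness for non-constant $f$ is preserved, because the interval is close to $(0,1)$ with positive probability. We call this \emph{restriction}.

\subsection{Moving and Softening a Cut}

Write $G_a(k)=G(k-a,k,k+a)$ for $a\ge2$. Since the position of a cut on the covariate scale is random, the gain from one cut is controlled by the gains from its neighbors. For $k>2a$, put
\begin{equation}
\label{eq:rho}
\rho_a(k)=\prod_{l=0}^{a-1}\frac{k-2a+l}{k-a+l}\ \ge\ \exp\Big(-\frac{a^2}{k-2a}\Big),
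\end{equation}
which increases in $k$.

\begin{lemma}
\label{lem:shift}
If $2a<k<n-2a$ and $y,y'\ge0$, then
\[
yG_a(k-a)+y'G_a(k+a)\ge2\{yy'\rho_a(k)\rho_a(n-k)\}^{1/2}\,G_a(k).
\]
\end{lemma}

\begin{proof}
With $\alpha=k-a-1$ and $\beta=n-k-a-1$, the density of $(T_{k-a},T_k,T_{k+a})$ is
\begin{equation}
\label{eq:density}
(n-1)!\;\frac{s^\alpha}{\alpha!}\;\frac{\{(u-s)(t-u)\}^{a-1}}{\{(a-1)!\}^2}\;\frac{(1-t)^\beta}{\beta!}.
\end{equation}
Replacing $k$ by $k\mp a$ replaces $(\alpha,\beta)$ by $(\alpha\mp a,\beta\pm a)$. The product of the two shifted densities is thus $\rho_a(k)\rho_a(n-k)$ times the square of \eqref{eq:density}. Apply the arithmetic--geometric mean inequality pointwise and integrate against $B\ge0$.
\end{proof}

A cut can also be softened, by drawing the imbalance at the cut instead of fixing it at zero. Take cuts $0=k_0<\cdots<k_L=n$ with sizes $m_l=k_l-k_{l-1}\ge2$. Let $H_1,\ldots,H_{L-1}$ be independent symmetric integer variables, with $H_0=H_L=0$, such that $H_l-H_{l-1}$ is always a possible sum of $m_l$ signs. The \emph{soft block design} draws the $H_l$ and then fills the pieces independently and uniformly, subject to $S_{k_l}=H_l$.

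\begin{lemma}
\label{lem:soft}
The risk of a soft block design is
\[
\sum_{l=1}^Ln\,\E V(T_{k_{l-1}},T_{k_l})+\sum_{l=1}^{L-1}\theta_l\,G(k_{l-1},k_l,k_{l+1}),
\qquad \theta_l=\frac{m_l+m_{l+1}-1}{m_lm_{l+1}}\,\E H_l^2 .
\]
\end{lemma}

\begin{proof}
Let $\bar f_l$ and $s_l^2$ be the sample mean and variance of the trend in piece $l$. Given the sample and $d=H_l-H_{l-1}$, this piece contributes to $\sum_iw_if(U_i)$ a term with mean $d\bar f_l$ and variance $(m_l-d^2/m_l)s_l^2$. The $H_l$ are uncorrelated, so the second moment of the sum given the sample is
\[
\sum_lm_ls_l^2+\sum_lD_l\,\E H_l^2,\qquad
D_l=(\bar f_l-\bar f_{l+1})^2-\frac{s_l^2}{m_l}-\frac{s_{l+1}^2}{m_{l+1}} .
\]
If $s^2$ is the sample variance in the union of pieces $l$ and $l+1$, the analysis of variance identity gives
\[
(m_l+m_{l+1})s^2-m_ls_l^2-m_{l+1}s_{l+1}^2=\frac{m_lm_{l+1}}{m_l+m_{l+1}-1}D_l .
\]
Take expectations and apply Lemma \ref{lem:spacing}.
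\end{proof}

\section{Admissible and Inadmissible Criteria}
\label{sec:adm}

The admissibility results follow from the Neyman--Pearson argument used by ZR, applied to the step trends $f_t(u)=I(u\le t)$.

\begin{proposition}
\label{prop:adm}
(i) The matched-pair design is admissible.\\
(ii) For $a\ge n/2$, the unified criterion $I(\sum_kS_k^2\le a)$ is not dominated by any rank design.
\end{proposition}

\begin{proof}
For any $F$ and any design,
\begin{equation}
\label{eq:bayes}
\int_0^1R(\nu,f_t)\,dt=\E\sum_{k=1}^{n-1}(U_{k+1}-U_k)S_k^2 .
\end{equation}
By parity $S_k^2\ge1$ for odd $k$. The sum is therefore minimized exactly by the $2^{n/2}$ paired assignments. A design that dominates $\nu_2$ must almost surely be supported on them, and $p(\nu)\ge p(\nu_2)$ forces it to be uniform. It then equals $\nu_2$ almost surely under every population, a contradiction.

For a rank design, \eqref{eq:bayes} equals $\E\sum_kS_k^2/(n+1)$. If $A$ is a sublevel set of $\sum_kS_k^2$, the uniform law on $A$ is the unique minimizer among laws bounded by $1/|A|$. This proves (ii).
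\end{proof}

Matched pairs are thus an intersection criterion that coincides with a unified one, namely the case $a=n/2$. Larger blocks have no such protection.

\begin{theorem}
\label{thm:blocks}
A block design is strictly dominated if it contains three consecutive blocks of a common size $b\ge4$, or two consecutive blocks of a common size $b\ge10$. In particular, for $J\ge3$, the permuted block design $\nu_b$ is admissible if and only if $b=2$. Three cannot be replaced by two: for $n=8$, no rank design dominates $\nu_4$.
\end{theorem}

The reason is easiest to see for $b=4$. The design accepts $AABB$ when it fills a block, but rejects the same pattern when it straddles two blocks. The block boundaries fall at random places on the covariate scale, so no trend can make the second position much more harmful than the first. It pays to accept some lists with one straddling pattern, and to reject some lists with several aligned ones.

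Bounding the imbalance instead of resetting it does not remove the problem.

\begin{theorem}
\label{thm:mp}
The maximal procedure is strictly dominated if $h\ge3$ and $n\ge18(h+2)$. It is also strictly dominated if $h=2$ and $n$ exceeds an absolute constant.
\end{theorem}

Now consider $Q\ge2$ arms of equal size, designs that are invariant under relabeling the arms, and the plug-in estimator of a nonzero contrast of the arm means. Acceptance probability and admissibility are defined as before. A block of size $rQ$ contains every arm $r$ times.

\begin{theorem}
\label{thm:arms}
The complete block design, with $r=1$, is admissible. If $r\ge2$ and there are $J\ge2\lceil(Q+2)/r\rceil+1$ blocks, the design is inadmissible, and one rank design dominates it for all contrasts simultaneously.
\end{theorem}

\section{Rerandomization Based on Soft Blocks}
\label{sec:soft}

The proof of Theorem \ref{thm:blocks} moves very little probability, so it does not show how much is lost by blocking. We now measure the loss. Throughout, $n=bJ$ with $J\ge2$, and the constants in $O(\cdot)$ are absolute. By Stirling's formula,
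\begin{equation}
\label{eq:pb}
\log\frac1{p(\nu_b)}=\log\binom n{n/2}-J\log\binom b{b/2}=\frac{J-1}2\log b+O(J).
\end{equation}
Let $p^*(b,J)$ be the supremum of $p(\nu)$ over all designs, rank-based or not, whose variance is at most that of $\nu_b$ for every population.

\begin{theorem}
\label{thm:cost}
For all even $b$ and all $J\ge2$,
\[
\log\frac1{p^*(b,J)}=\frac{J-1}4\log\Big(1+\frac bJ\Big)+O(J),
\qquad\text{and}\qquad \log\frac1{p^*(b,J)}\ge\frac J{400}-1 .
\]
\end{theorem}

For a fixed number of quantile strata, the acceptance probability can therefore be raised from order $n^{-(J-1)/2}$ to order $n^{-(J-1)/4}$, and no further, without harming any outcome. When $J$ is large and $b\le J$, the necessary cost per block is of constant order, whereas permuted blocks pay $\frac12\log b+O(1)$.

The upper bound comes from the following design. Fix an integer $r$ with $1\le r\le b/16$.
\begin{enumerate}
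\item For $1\le j<J$, put $d_j=b\min(j,J-j)$. Let $a_j$ be the largest even integer not exceeding $\min\{b/(8r),\sqrt{d_j}/2\}$. Place cuts at $jb$, $jb\pm a_j$ and $jb\pm2a_j$.
\item Cut the rest of each original block into $r$ pieces whose sizes are even and differ by at most $2$.
\item Put $\eta_l=\lfloor\frac18\sqrt{\min(m_l,m_{l+1})}\rfloor$, and draw $H_l$ uniformly from the even integers in $[-2\eta_l,2\eta_l]$.
\end{enumerate}
Call the resulting soft block design $\nu^{(r)}$. It can be sampled directly, without rejection. Taking $r=1$ attains the bound in Theorem \ref{thm:cost}. Taking $r$ of order $\log b$ turns the saved randomness into precision.

\begin{theorem}
\label{thm:same}
There are absolute constants $b_0,c,C>0$ with the following property. For all even $b\ge b_0$ and all $J\ge2$, some $\nu^*=\nu^{(r)}$ satisfies $p(\nu^*)\ge p(\nu_b)$, and:\\
(i) $R(\nu^*,f)<R(\nu_b,f)$ for every non-constant $f$.\\
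(ii) $R(\nu^*,\cdot)$ is a convex combination of risk functions of block designs whose blocks have at most $Cb/\log b$ units. In particular $\sup_tR(\nu^*,f_t)\le Cb/\log b$, whereas $\sup_tR(\nu_b,f_t)\ge b/6$.\\
(iii) Every design with $p(\nu)\ge p(\nu_b)$ has $\sup_tR(\nu,f_t)\ge cb/\log b$.\\
(iv) If $J$ is fixed and $b\to\infty$, then for every population $n\var(\widehat\tau)\to V^*$ under $\nu^*$, whereas under $\nu_b$ the limit is $V^*+4\sum_{j=1}^JV\big(\frac{j-1}J,\frac jJ\big)$.
\end{theorem}

By (iv), the loss from quantile stratification is of first order. With no more restriction than a median split imposes, one can remove asymptotically all the variance that the covariate explains, and still beat the median split for every non-constant trend in the finite sample.

\section{An Example with Blocks of Four}
\label{sec:example}

The constants in Section \ref{sec:soft} are aimed at large blocks. For $b=4$ there is a simpler competitor. Say that an assignment has a \emph{bump} at an even position $k$ if units $k-1,k,k+1,k+2$ receive $AABB$ or $BBAA$. Let $\K$ be a set of even positions in $[2,n-2]$ at mutual distance at least $4$. Let $\nu_\K$ place bumps at $\K$ and matched pairs elsewhere, all with independent random signs.

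Write $\Ex(\nu,f)=R(\nu,f)-R(\nu_2,f)$ for the excess risk over matched pairs. A block of four is a bump with probability $1/3$ and two independent pairs otherwise. By \eqref{eq:gain},
\begin{equation}
\label{eq:bump}
\Ex(\nu_\K,f)=3\sum_{k\in\K}G_2(k),\qquad
\Ex(\nu_4,f)=\sum_{k\equiv2\ (\mathrm{mod}\ 4)}G_2(k).
\end{equation}
The \emph{bump design} chooses $\K$ uniformly among the sets of a given size $N$ within a given range of positions, and then draws from $\nu_\K$. It is uniform on its support, so its criterion is deterministic.

\begin{proposition}
\label{prop:four}
For all large $n$ divisible by $4$, a bump design $\nu$ with $N=\lfloor n/27\rfloor$ has exponentially more assignments than $\nu_4$ and satisfies $\Ex(\nu,f)\le\frac12\Ex(\nu_4,f)$ for every $f$.
\end{proposition}

Table \ref{tab} shows a trial with $120$ patients, using $N=6$ bumps at positions between $6$ and $114$. Its entries are computed in the proof of Proposition \ref{prop:four} and involve no simulation.

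\begin{table}[h]
\centering
\caption{Three Designs for $n=120$. Excess Risks Are Relative to Blocks of Four.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Design & Assignments & Excess, $f(u)=u$ & Excess, any $f$\\
\midrule
Matched pairs & $1.15\times10^{18}$ & $0$ & $0$\\
Blocks of four & $2.21\times10^{23}$ & $1$ & $1$\\
Bump design & $2.86\times10^{23}$ & $0.6$ & $\le0.91$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusions}
\label{sec:disc}

Our results concern blocks defined by ranks. Strata defined by fixed categories are a different matter, since exact balance is optimal for outcomes that depend only on the category. Theorem \ref{thm:blocks} does apply to permuted blocks run within such strata, by conditioning on the categories. We have not settled the designs with exactly two blocks of size six or eight, or matching on a multivariate distance.

Like ZR, we measure randomness by the acceptance probability. We do not claim that the dominating designs are also better for the guessing game of \citet{blackwell1957}, for accidental bias or for variance estimation. For small blocks the gain is of second order in \eqref{eq:var}, because such blocks already attain $V^*$ asymptotically. For a few large blocks it is of first order.

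In summary, the objection that ZR raise against intersection criteria extends to blocking itself, in finite samples and for arbitrary trends. Among permuted block designs with at least three blocks, only matched pairs are admissible. An experimenter who wants more randomness than pairs provide can do better than to enlarge the blocks.

\newpage
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{More Technical Details}

The first lemma reduces inadmissibility to a comparison of two auxiliary designs, whose own acceptance probabilities play no role.

\begin{lemma}
\label{lem:exchange}
Let $\nu$ be a rank design that is uniform on $A\subset\W$. Let $\nin$ and $\nout$ be rank designs supported on $A$ and on $\W\setminus A$, respectively. If $\Ex(\nout,f)<\Ex(\nin,f)$ for every non-constant $f$, then $\nu$ is strictly dominated.
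\end{lemma}

\begin{proof}
The function $\varphi'(w)=I(w\in A)-\nin(w)+\nout(w)$ is symmetric, takes values in $[0,1]$ and sums to $|A|$. It is a criterion with the same acceptance probability as $\nu$. Its risk is $R(\nu,f)+\{\Ex(\nout,f)-\Ex(\nin,f)\}/|A|$.
\end{proof}

The next two lemmas supply comparisons that Lemma \ref{lem:shift} does not cover. In their proofs, $z=1-t$.

\begin{lemma}
\label{lem:twelve}
If $n=12$ and $f$ is non-constant, then $G_2(4)+G_2(8)<2\{G_2(2)+G_2(6)+G_2(10)\}$.
\end{lemma}

\begin{proof}
Put $g_k=G_2(k)/(12\cdot11!)$. By \eqref{eq:density} and the density of $(T_2,T_4)$,
\begin{align}
g_4+g_8-2g_6&=\frac1{120}\iiint_{s<u<t}B(s,u,t)(u-s)(t-u)\Big\{sz^5+s^5z-\frac{20}3s^3z^3\Big\},\label{eq:g48}\\
g_2&=\frac1{5040}\iint_{u<t}B(0,u,t)\,u(t-u)z^7 .\notag
\end{align}
We show that the region $s\le z$ contributes less than $2g_2$ to \eqref{eq:g48}. By reflecting $f$, the region $s>z$ then contributes less than $2g_{10}$.

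For $s\le z$, the expression in braces is at most $sz^3(z^2-\kappa s^2)_+$, where $\kappa=17/3$. The definition of $B$ gives
\[
B(s,u,t)=B(0,u,t)+B(0,s,u)-B(0,s,t)\le B(0,u,t)+B(0,s,u).
\]
Insert both bounds and extend the integral to all $s<u<t$. In the first term, integrate out $s$. In the second, integrate out $t$ and rename $(s,u)$ as $(u,t)$. The contribution is at most
\[
\frac1{120}\iint_{u<t}B(0,u,t)\,u(t-u)z^7\,\{I_1(u/z)+I_2(u/z)\},
\]
where
\[
I_1(y)=\int_0^y\Big(1-\frac xy\Big)x(1-\kappa x^2)_+\,dx,\qquad
I_2(y)=\int_0^1(1-x)x^3(x^2-\kappa y^2)_+\,dx .
\]
If $y\ge\kappa^{-1/2}$, then $I_2=0$ and $I_1\le1/(4\kappa)=3/68$. If $y<\kappa^{-1/2}$, then $I_2\le1/42$ and $I_1\le I_1(\kappa^{-1/2})=7/(60\kappa)=7/340$. In both cases $I_1+I_2<1/21$. Since $1/(120\cdot21)=2/5040$ and $g_2>0$, the claim follows.
\end{proof}

\begin{lemma}
\label{lem:ten}
If $n=10$, then $G_3(5)\le C\{G_2(4)+G_2(6)\}$ for all $f$, with an absolute constant $C$.
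\end{lemma}

\begin{proof}
Put $y_1=u-s$ and $y_2=t-u$. By \eqref{eq:density}, the gains $G_3(5)$, $G_2(4)$ and $G_2(6)$ are constant multiples of the integrals of $B$ against $sy_1^2y_2^2z$, $sy_1y_2z^3$ and $s^3y_1y_2z$, respectively. By reflection it suffices to bound the part of the first integral where $y_1\le y_2$.

Let $v$ lie in the middle third of $(u,t)$. Then
\[
|M(s,u)-M(u,t)|\le|M(s,u)-M(u,v)|+|M(u,v)-M(v,t)| .
\]
The factors multiplying the squared differences in $B(s,u,t)$, $B(s,u,v)$ and $B(u,v,t)$ are at most $y_1$, at least $y_1/4$ and at least $2y_1/9$, respectively. Hence
\[
B(s,u,t)\le9\{B(s,u,v)+B(u,v,t)\}.
\]
Averaging over $v$ gives the weight $3sy_1^2y_2z$ on $(s,u,v,t)$. For the term $B(s,u,v)$, integrate out $t\in(v,1)$, using $y_1\le3(1-v)$, $y_2\le3(v-u)$ and $z\le1-v$. The resulting weight is at most $27s(u-s)(v-u)(1-v)^3$, a multiple of the weight for $G_2(4)$. For the term $B(u,v,t)$, integrate out $s\in(0,u)$, using $sy_1\le u^2$ and $y_1y_2\le9(v-u)(t-v)$. The resulting weight is at most $27u^3(v-u)(t-v)z$, a multiple of the weight for $G_2(6)$.
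\end{proof}

The last lemma gives all the lower bounds of Section \ref{sec:soft}.

\begin{lemma}
\label{lem:entropy}
Fix the distribution of $X$ and an integer $K\ge2$. If a design $\nu$ has $R(\nu,f_{j/K})\le v$ for $1\le j<K$, then
\[
\log\frac1{p(\nu)}\ge\frac{K-1}2\log\frac{n}{8\pi eK(v+1/12)} .
\]
\end{lemma}

\begin{proof}
Let $Z_j=\sum_iw_iI(U_i\le j/K)$ and $Z=(Z_1,\ldots,Z_{K-1})$. We first bound the point probabilities of $Z$ under complete randomization. That design consists of independent signs conditioned on a zero sum, an event of probability at least $(2n)^{-1/2}$. A sum of $m$ independent signs takes any one value with probability at most $(m+1)^{-1/2}$. The numbers $n_1,\ldots,n_K$ of units in the $K$ cells are multinomial, and the multinomial theorem gives
\[
\E\prod_j(n_j+1)^{-1}\le\frac{K^Kn!}{(n+K)!}\le(K/n)^K .
\]
By the Cauchy--Schwarz inequality, every value of $Z$ has probability at most
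\[
(2n)^{1/2}(K/n)^{K/2}\le(4K/n)^{(K-1)/2},
\]
where we used $2K\le4^{K-1}$.

Under $\nu$ these probabilities increase by a factor of at most $1/p(\nu)$. The Shannon entropy of $Z$ is therefore at least $\log p(\nu)+\frac{K-1}2\log\{n/(4K)\}$. On the other hand, an integer variable with second moment at most $v$ has entropy at most $\frac12\log\{2\pi e(v+1/12)\}$. This follows by adding an independent uniform variable on $(-\frac12,\frac12)$ and using the maximum entropy property of the normal law \citep{cover2006}. Subadditivity of entropy completes the proof.
\end{proof}

\section{Proofs of Theorems and Propositions}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
We apply Lemma \ref{lem:exchange} with mixtures of the designs $\nu_\K$ of Section \ref{sec:example}. Under $\nu_\K$, $S_k=\pm2$ for $k\in\K$, and $S_k=0$ at all other even positions. A block design therefore accepts every assignment from $\nu_\K$ if $\K$ contains no block boundary, and rejects every one otherwise. By restriction, using matched pairs outside the blocks in question, we may assume $n=3b$ or $n=2b$. Write $G=G_2$ and $\rho=\rho_2$, so that $\rho(k)=(k-4)(k-3)/\{(k-2)(k-1)\}$.

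Let $n=3b$. Let $\nout$ use $\K=\{b\}$ or $\{2b\}$, each with probability $1/2$. Let $\nin$ use $\K=\{b-2,b+2,2b+2\}$ or $\{b-2,2b-2,2b+2\}$, each with probability $1/2$. By \eqref{eq:bump},
\begin{align*}
\Ex(\nout,f)&=\tfrac32\{G(b)+G(2b)\},\\
\Ex(\nin,f)&=3\{G(b-2)+\tfrac12G(b+2)+\tfrac12G(2b-2)+G(2b+2)\}.
\end{align*}
For $b=4$, Lemma \ref{lem:twelve} says exactly that the first is smaller. For $b\ge6$, Lemma \ref{lem:shift} gives
\[
\Ex(\nin,f)\ge3\{2\rho(b)\rho(2b)\}^{1/2}\{G(b)+G(2b)\}.
\]
This suffices, because $\rho(b)\rho(2b)\ge\rho(6)\rho(12)=\frac3{10}\cdot\frac{36}{55}>\frac18$.

Let $n=2b$ with $b\ge10$. Use $\K=\{b\}$ for $\nout$ and $\K=\{b-2,b+2\}$ for $\nin$. Lemma \ref{lem:shift} gives $G(b-2)+G(b+2)\ge2\rho(b)G(b)$, and $\rho(b)\ge\rho(10)=7/12>1/2$.

The admissibility of $\nu_2$ is Proposition \ref{prop:adm}. Finally, let $n=8$. A rank design has $R(\nu,f_{1/2})=2^{-8}\E\Phi(w)$, where $\Phi(w)=\sum_k\binom8kS_k^2$. If $S_4=0$, then $\Phi\le128+4(28+28)=352$. Otherwise $\Phi\ge128+4\cdot70=408$. So the support of $\nu_4$ is a sublevel set of $\Phi$, and $\nu_4$ uniquely minimizes $R(\nu,f_{1/2})$ among rank designs with $p(\nu)\ge p(\nu_4)$.
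\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mp}]
We again use Lemma \ref{lem:exchange}. For a window of $2a$ units, let \emph{pattern} $H$ fill the two halves uniformly, with sums $(H,-H)$ or $(-H,H)$, each with probability $1/2$. Units that are not otherwise specified are placed in matched pairs, and different windows have independent signs.

Let $h\ge3$. Let $a$ be the even member of $\{h+1,h+2\}$, and put $H=2h-a$. Then $H$ is even and $a\le3H$. Divide the first $18a$ units into nine windows. By Lemma \ref{lem:soft}, pattern $H'$ in window $l$ has excess risk $\Gamma_l+\gamma_lH'^2$. Here $\gamma_l\ge0$, and $\Gamma_l$ is the excess risk of two blocks of size $a$. By \eqref{eq:gain}, $\Gamma_l>0$ for non-constant $f$.

Let $\nout$ put pattern $a$ in one window chosen uniformly. Its imbalance reaches $a>h$, so it is rejected. Let $\nin$ put pattern $H$ in all nine windows. Each half then has $h$ signs of one kind and $a-h\le2$ of the other, and the imbalance is zero at both ends of the window. Hence $|S_k|\le h$ throughout, and $\nin$ is accepted. Finally,
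\[
\Ex(\nout,f)=\frac19\sum_l(\Gamma_l+\gamma_la^2)<\sum_l(\Gamma_l+\gamma_lH^2)=\Ex(\nin,f).
\]

Let $h=2$. Divide the first $10L$ units into $L$ windows of ten, and number positions within each window. In the middle six units, pattern $3$ is rejected and pattern $1$ is accepted. By Lemma \ref{lem:soft}, their risks differ by $\frac{40}9G_3(5)$. Let $\nout$ put pattern $3$ in one window chosen uniformly. Let $\nin$ treat the windows independently: it uses pattern $1$ with probability $1/L$, and otherwise one bump, at position $4$ or $6$ with equal probabilities. Then $\nin$ is accepted, and each window contributes
\[
\frac32\Big(1-\frac1L\Big)\{G_2(4)+G_2(6)\}-\frac{40}{9L}G_3(5)
\]
to $\Ex(\nin,f)-\Ex(\nout,f)$. By Lemma \ref{lem:ten} and restriction, this is positive for all non-constant $f$ once $L$ exceeds an absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arms}]
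Now $w_i\in\{1,\ldots,Q\}$. Put $c_{ij}=\{Q\Pr(w_i=w_j\mid x)-1\}/(Q-1)$ and $R(\nu,f)=\E\sum_{i,j}c_{ij}f(U_i)f(U_j)$. By invariance, the covariance of $I(w_i=q)$ and $I(w_j=q')$ given $x$ is $c_{ij}\{I(q=q')-1/Q\}/Q$. The estimator of the contrast $\sum_q\lambda_q\E Y(q)$ therefore has variance
\[
\frac Q{n^2}\sum_qR(\nu,f^{(q)}),\qquad
f^{(q)}(u)=\E\Big[\lambda_qY(q)-\frac1Q\sum_{q'}\lambda_{q'}Y(q')\Bigm|U=u\Big],
\]
plus a term that does not depend on the design. Taking $Y(q)=f(U)$ for all $q$ gives a positive multiple of $R(\nu,f)$. Within a block of size $m$ we have $c_{ij}=-1/(m-1)$ for $i\ne j$, so Lemmas \ref{lem:spacing} and \ref{lem:shift} describe block risks as before.

For $r=1$, repeat the proof of Proposition \ref{prop:adm}(i) with $S_k^2$ replaced by $\{Q\sum_qN_q(k)^2-k^2\}/(Q-1)$, where $N_q(k)$ counts arm $q$ among the first $k$ units. This quantity is minimal exactly when the counts differ by at most one. That holds for all $k$ exactly when $w$ consists of complete blocks.

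For $r\ge2$, put $b=rQ$. Define a bump at a multiple $k$ of $Q$ as a block on units $k-Q+1,\ldots,k+Q$, conditioned not to split into two complete blocks. Let $\pi$ be the probability of the conditioning event. With complete blocks elsewhere, a bump adds $G_Q(k)/\pi$ to the risk of the complete block design.

The assumption on $J$ gives two consecutive boundaries $k$ and $k+b$, both at distance at least $Q^2+2Q$ from $0$ and from $n$. Let $\nout$ use $\{k\}$ or $\{k+b\}$, and let $\nin$ use $\{k-Q,k+Q,k+b+Q\}$ or $\{k-Q,k+b-Q,k+b+Q\}$, in each case with equal probabilities. At both boundaries, \eqref{eq:rho} shows that the product of the two factors $\rho_Q$ in Lemma \ref{lem:shift} is at least $e^{-2}>1/8$. The argument for $n=3b$ in Theorem \ref{thm:blocks} and the exchange in Lemma \ref{lem:exchange} now apply unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
\emph{Risk of $\nu^{(r)}$.} The design is well defined: $a_j\ge2$ because $b\ge16r$, and $|H_l-H_{l-1}|\le\sqrt{m_l}/2$. The pieces from step 2 have sizes between $3b/(8r)$ and $9b/(8r)$, so they are larger than every $a_j$. Since
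\[
\E H_l^2=\tfrac43\eta_l(\eta_l+1)\le\tfrac83\eta_l^2\le\min(m_l,m_{l+1})/24,
\]
we have $\theta_l\le1/12$.

Let $\bar\nu$ be the block design that uses all the cuts, and put $\Delta=R(\nu_b,f)-R(\bar\nu,f)$. By \eqref{eq:gain}, $\Delta>0$ for non-constant $f$. Write $g_l=G(k_{l-1},k_l,k_{l+1})$, and call a cut \emph{inner} if it is not a multiple of $b$. Delete from $\bar\nu$ the inner cuts of odd index. This raises the risk by the sum of their $g_l$, and the resulting design still refines $\nu_b$. That sum is therefore at most $\Delta$. The same holds for even indices, so the $g_l$ of all inner cuts sum to at most $2\Delta$.

Now let $k_l=jb$ and $a=a_j$. Then $g_l=G_a(jb)$ and $g_{l\pm1}=G_a(jb\pm a)$. Since $a^2\le d_j/4$ and $2a\le d_j/4$, \eqref{eq:rho} gives $\rho_a(d_j)\ge e^{-1/3}>1/2$. By Lemma \ref{lem:shift}, $g_l\le g_{l-1}+g_{l+1}$. These neighboring cuts are inner, and they are distinct for distinct $j$. Hence $\sum_lg_l\le4\Delta$, and Lemma \ref{lem:soft} gives
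\begin{equation}
\label{eq:softrisk}
R(\nu^{(r)},f)\le R(\bar\nu,f)+\tfrac13\Delta=R(\nu_b,f)-\tfrac23\Delta .
\end{equation}

\emph{Acceptance probability of $\nu^{(r)}$.} An assignment determines all the $H_l$. By Stirling's formula, a piece of size $m$ with a feasible prescribed sum of absolute value at most $\sqrt m/2$ has at least $c\,2^m/\sqrt m$ fillings. Also $2\eta_l+1\ge\frac18\sqrt{\min(m_l,m_{l+1})}$ and $|\W|\le2^n/\sqrt n$. Therefore
\[
\frac1{p(\nu^{(r)})}\le C^L\Big(\frac{m_L}n\Big)^{1/2}\prod_{l<L}\Big\{\frac{m_l}{\min(m_l,m_{l+1})}\Big\}^{1/2},\qquad L\le J(r+4).
\]
The ratio in braces is at most $3$, except at the cuts $jb-2a_j$. Put $j'=\min(j,J-j)$. Since $a_j$ is at least half of the minimum that defines it, the ratio at such a cut is at most
\[
\frac{2b}{ra_j}\le\max\Big(32,\frac{8b}{\sqrt{d_j}}\Big)\le32\Big(1+\frac b{j'}\Big)^{1/2}.
\]
We have $1+b/j'\le(1+b/J)J/j'$ and $\sum_j\log(J/j')\le2J$. Thus, for an absolute constant $C_1$,
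\begin{equation}
\label{eq:softcost}
\log\frac1{p(\nu^{(r)})}\le\frac{J-1}4\log\Big(1+\frac bJ\Big)+C_1Jr .
\end{equation}
For $b\ge16$, \eqref{eq:softrisk} and \eqref{eq:softcost} with $r=1$ prove the upper bound. For $b<16$, use $\nu_b$ itself and \eqref{eq:pb}.

\emph{Lower bounds.} Under $\nu_b$, if $k\equiv i\pmod b$ with $0\le i<b$, then
\begin{equation}
\label{eq:sk}
\E S_k^2=\frac{i(b-i)}{b-1}\le\min(i,b-i)\le\frac b2 .
\end{equation}
The number of units with $U\le j/J$ is binomial with mean $jb$ and standard deviation at most $\sqrt n/2$. By \eqref{eq:sk}, $R(\nu_b,f_{j/J})\le\sqrt n/2$, and $R(\nu_b,f_t)\le b/2$ for all $t$. A design that is at least as precise satisfies the same bounds.

Lemma \ref{lem:entropy} with $K=J$ and $v=\sqrt n/2$ gives
\[
\log\frac1{p^*}\ge\frac{J-1}4\log\frac bJ-\frac{J-1}2\log(8\pi e).
\]
Together with $\log(1/p^*)\ge0$, this proves the lower bound in the first assertion. The second assertion is trivial for $J<400$. Otherwise take $K=\lfloor J/200\rfloor$ and $v=b/2$. Since $200>8\pi e^2$, the lemma gives $\log(1/p^*)\ge(K-1)/2\ge J/400-1$.
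\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:same}]
Take $r=\lfloor\log b/(16C_1)\rfloor$, which lies in $[1,b/16]$ for large $b$. Since $1+b/J\le b$ and $J\le2(J-1)$, \eqref{eq:softcost} is at most $\frac38(J-1)\log b$. By \eqref{eq:pb}, $p(\nu^*)\ge p(\nu_b)$ once $b\ge b_0$. Part (i) is \eqref{eq:softrisk}.

(ii) Start from $\bar\nu$. Select the cuts of odd index or those of even index, with equal probabilities, and delete each selected cut $l$ with probability $2\theta_l$. No two adjacent cuts are deleted. By \eqref{eq:gain} and Lemma \ref{lem:soft}, the expected risk of the resulting block design is $R(\nu^*,f)$. Its blocks have at most $9b/(4r)$ units, so the bound for step trends follows as in \eqref{eq:sk}. For $\nu_b$, \eqref{eq:bayes} and \eqref{eq:sk} give
\[
\int_0^1R(\nu_b,f_t)\,dt=\frac{Jb(b+1)}{6(n+1)}\ge\frac b6 .
\]

(iii) By \eqref{eq:pb}, $\log\{1/p(\nu)\}\le C_2J\log b$ for an absolute constant $C_2$. Apply Lemma \ref{lem:entropy} with $K=\lceil2C_2J\log b\rceil+2$ and $v=\sup_tR(\nu,f_t)$. The logarithm on its right side must be less than $1$. Hence $v+1/12>n/(200K)$, which gives $v\ge cb/\log b$ for $b\ge b_0$.

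(iv) By Lemma \ref{lem:spacing}, the risk of a block design divided by $n$ is the expected sum of $V$ over the partition of $(0,1)$ at the points $T_{k_l}$. This sum is at most $\int f^2$. It tends to zero with the mesh of the partition, as one sees by approximating $f$ in $L^2$ by continuous functions. Moreover $\max_k|T_k-k/n|\to0$ in probability. By (ii) and bounded convergence, $R(\nu^*,f)/n\to0$. Since $V$ is continuous, $R(\nu_b,f)/n\to\sum_jV(\frac{j-1}J,\frac jJ)$. Now apply \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:four}]
Suppose bumps are allowed at $P$ consecutive even positions, all in $[6,n-6]$. There are $\binom{P-N+1}N$ choices of $\K$, and each gives $2^{n/2-N}$ assignments. Different choices give disjoint sets of assignments. The choices that contain a given position inject into the choices of $N-1$ bumps among $P-2$ positions, by deleting that position and one neighbor. So each position is used with probability at most
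\[
\binom{P-N}{N-1}\Big/\binom{P-N+1}N=\frac N{P-N+1}.
\]
Let $\rho_0$ be the minimum of $\{\rho_2(k)\rho_2(n-k)\}^{1/2}$ over the allowed multiples $k$ of $4$. For such $k$, Lemma \ref{lem:shift} gives $G_2(k)\le\{G_2(k-2)+G_2(k+2)\}/(2\rho_0)$. By \eqref{eq:bump},
\begin{equation}
\label{eq:ratio}
\Ex(\nu,f)\le\frac{3N}{P-N+1}\Big(1+\frac1{\rho_0}\Big)\Ex(\nu_4,f).
\end{equation}

Allow the even positions with $\min(k,n-k)\ge\sqrt n$, and take $N=\lfloor n/27\rfloor$. Then $\rho_0\to1$ and $N/(P-N+1)\to0.08$, so the factor in \eqref{eq:ratio} tends to $0.48$. The logarithm of the number of assignments, divided by $n$, tends to
\[
\tfrac{25}{54}(\log2-0.08\log0.08-0.92\log0.92)>0.4499 .
\]
For $\nu_4$ it equals $\frac14\log6<0.4480$. This proves the proposition.

In Table \ref{tab}, $P=55$ and $N=6$. The three designs have $2^{60}$, $6^{30}$ and $2^{54}\binom{50}6$ assignments. Also $\rho_0\ge\{\rho_2(8)\rho_2(60)\}^{1/2}>0.666$, so the factor in \eqref{eq:ratio} is below $0.91$. For $f(u)=u$ we have $V(s,t)=(t-s)^3/12$. The spacings of the $T_k$ are exchangeable, so $G_2(k)$ does not depend on $k$, and \eqref{eq:bump} gives the ratio $3\cdot6/30=0.6$.
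\end{proof}

\end{document}
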